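# Exact Worst-Case Rates of the Inexact Stochastic Proximal Point Algorithm under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Bao, Sun and Yuan bounded the mean squared error of the inexact stochastic proximal point algorithm (isPPA) under quadratic growth, for stepsizes $\alpha_k=\alpha_0k^{-\beta}$ and bounded iterates. We determine the worst-case error together with its leading constant. Let $c$ be the growth constant, $m$ the minibatch size, $\sigma^2$ the subgradient variance at a solution, and $L^2$ a bound on that variance elsewhere. For exact subproblem solutions, $\beta<1$ and $L\ge2\sigma>0$, the worst-case error is asymptotically $2\sigma(L-\sigma)\alpha_k/(cm)$, whereas the earlier bound is at least of order $L^2\alpha_k/c$. We find the corresponding constant for every noise level and every tolerance $\gamma\alpha_k^{3/2}$. For $\beta=1$ we show that the exact exponent is $\min\{1,2c\alpha_0\}$, and we identify the logarithmic factors at the transition. Finally, we replace boundedness of the iterates by a moment condition on the noise at one solution. For $\beta<1$, the critical moment order is $2+\max\{1-\beta,\beta/(1-\beta)\}$.

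## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ \phi(x)\triangleq\mathbb E_{s\sim P}[f(x;s)]+r(x),\tag{1.1}$$

in which each composite component $\varphi(\cdot;s)\triangleq f(\cdot;s)+r$ is closed and convex. The components need not be smooth or strongly convex, and the minimizer need not be unique. Regularized regression is the standard example.

### 1.1 Motivation and Related Works

The stochastic proximal point algorithm takes a proximal step on a sampled component (Bertsekas, 2011; Ryu & Boyd, 2014). Asi & Duchi (2019) showed that its stability depends only on the subgradients at a solution. When the components are strongly convex, the same is true of its convergence rate (Asi & Duchi, 2019; Richtárik et al., 2024). Patrascu (2021) and Pischke & Powell (2026) obtained rates under weaker regularity conditions. Minibatch gains for averaged iterates were proved by Wang et al. (2017) and Yuan & Li (2023).

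Recent work on the last iterate has mostly concerned objective values without a growth condition (Vaidyan et al., 2026; Schaipp et al., 2026; Cesari & Colomboni, 2026). In that setting, Condat & Richtárik (2026) found the exact worst case of proximal stochastic gradient descent.

The closest work is Zhu et al. (2025), which treats minibatches, inexact subproblems and nonsmooth components under quadratic growth with constant $c$. For bounded iterates, their Theorem 2.4 gives mean squared distance $\mathcal O(\alpha_k)$ if $\beta<1$, or if $\beta=1$ and $c\alpha_0>1$. A quadratic example shows that this power of $k$ is correct. Three questions remain.

- Their coefficient of $\alpha_k$ is at least $L_F^2/(2c)$, where $L_F$ is a Lipschitz constant on a set containing all iterates. It does not vanish as the minibatch grows or as the noise at the solution disappears. What is the true coefficient?
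- For $\beta=1$ and $c\alpha_0\le1$, their exponent is below $2c\alpha_0/(1+c\alpha_0)$, while their lower bound has exponent $1$. What is the true exponent?
- When can the boundedness hypothesis be removed from a bound in expectation?

### 1.2 Contributions

- We prove a nonasymptotic recursion for arbitrary stepsizes and tolerances (Theorem 2.2). It has a free parameter that trades contraction against noise. Optimizing this parameter sharpens the constant-stepsize and diminishing-stepsize theorems of Zhu et al. (2025), under weaker assumptions (Theorems 2.3 and 2.4).
- We prove matching lower bounds (Theorem 3.1). They agree with the upper bounds in the leading constant, except when $\beta=1$ and $2c\alpha_0<1$, where they agree in order.
- We remove the boundedness hypothesis when growth and variance are controlled only near the solution set (Theorem 2.1). A moment condition is necessary for this, and for $\beta<1$ we find its critical order (Proposition 3.2).

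### 1.3 Notations and Basic Assumptions

Let $\mathcal X^*$ be the solution set and $\phi^*$ the optimal value. Put $\Delta(x)\triangleq\operatorname{dist}(x,\mathcal X^*)$. A bar over a function of $s$ denotes its minibatch average. Conditional expectation given everything before iteration $k$ is written $\mathbb E_k$.

For $g\in\partial\phi(y)$, a *noise at* $(y,g)$ is a measurable map $\zeta$ with $\mathbb E\zeta(s)=0$ and $g+\zeta(s)\in\partial\varphi(y;s)$ almost surely.

The set $\mathcal V$ is either a closed ball centered at a solution or a *tube* $\{x:\Delta(x)\le\delta\}$ with $0<\delta\le\infty$. Every proximal map of $\phi$ is nonexpansive and fixes $\mathcal X^*$, so it maps $\mathcal V$ into itself.

**Assumption 1.** *The function $\varphi$ is jointly measurable. Almost every $\varphi(\cdot;s)$, and $\phi$ itself, is proper, closed and convex. For $x\in\operatorname{dom}\phi$, the function $\varphi(x;\cdot)$ is integrable. The set $\mathcal X^*$ is nonempty.*

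**Assumption 2.** *For some $x^*\in\mathcal X^*$ there is a noise $\xi$ at $(x^*,0)$ with $\mathbb E\|\xi\|^2\le\sigma^2$.*

**Assumption 3.** *For all $y\in\mathcal V$ and $g\in\partial\phi(y)$ there is a noise $\zeta$ at $(y,g)$ with $\mathbb E\|\zeta\|^2\le L^2$, where $L>0$.*

**Assumption 4.** *There is $c>0$ such that $\phi(x)\ge\phi^*+c\,\Delta(x)^2$ on $\mathcal V$.*

Since $\mathcal V$ contains a solution, we always take $\sigma\le L$.

**Remark 1.1.** The rate theorems of Zhu et al. (2025) use a bounded open subset of $\operatorname{dom}r$ that contains all iterates. We take this set to be nonrandom, which is necessary by Proposition 3.2. Their hypotheses then imply ours, with $\mathcal V$ any ball about a solution that contains this set. One may take $L=L_F(U)$, where $U$ is the part of $\operatorname{int}\operatorname{dom}r$ in a bounded open neighborhood of $\mathcal V$. See Appendix B.3.

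---

**Algorithm 1** (isPPA)

**Parameters:** a point $x_1$, stepsizes $\alpha_k>0$, tolerances $\epsilon_k\ge0$, minibatch size $m$.

For $k=1,2,\dots$:

1. Draw $s_k^1,\dots,s_k^m$ from $P$, independently of each other and of the past. Put $\bar\varphi_k\triangleq\frac1m\sum_i\varphi(\cdot;s_k^i)$.
2. Find any $x_{k+1}$ with $\|x_{k+1}-\operatorname{prox}_{\alpha_k\bar\varphi_k}(x_k)\|\le\epsilon_k$.

---

Step 2 is the weakest of the three stopping criteria in Zhu et al. (2025).

## 2 Analysis of Inexact Stochastic Proximal Point Algorithm

Assumptions 1–4 hold throughout this section. Define

$$D_k\triangleq\big(\mathbb E\,\Delta(x_k)^2\big)^{1/2},\qquad\tau_k\triangleq\mathbb E\big[\Delta(x_k)^2\,\mathbf 1\{x_k\notin\mathcal V\}\big].$$

### 2.1 Stability

The first result bounds the error contributed by excursions from $\mathcal V$. Its proof is in Appendix B.

**Theorem 2.1.** *Let $\mathcal V$ be a tube, $\alpha_k=\alpha_0k^{-\beta}$ and $\epsilon_k=\gamma\alpha_k^{3/2}$, where $\gamma\ge0$.*

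*(i) If $\beta\in(0,1)$ and $\mathbb E\|\xi\|^p<\infty$ for some $p>2$, then*

$$\tau_k=\mathcal O\Big(\big(k^{-(1-\beta)(p-2)}+k^{3-p-2\beta}+k^{-\beta(p-1)}\big)\ln k\Big).$$

*(ii) If $\beta=1$ and $\mathbb Ee^{\lambda\|\xi\|}<\infty$ for every $\lambda>0$, then $\tau_k=\mathcal O(k^{-2})$.*

All three exponents in (i) are smaller than $-\beta$ exactly when $p$ exceeds

$$p_\beta\triangleq2+\max\Big\{1-\beta,\ \frac\beta{1-\beta}\Big\}.$$

Our rates therefore require any one of the following conditions.

- **(L1)** Almost surely, $x_k\in\mathcal V$ for all $k$. This is automatic if $\mathcal V=\mathbb R^d$.
- **(L2)** $\mathcal V$ is a tube, $\beta\in(0,1)$, and $\mathbb E\|\xi\|^p<\infty$ for some $p>p_\beta$.
- **(L3)** $\mathcal V$ is a tube, $\beta=1$, and $\|\xi\|$ has all exponential moments.

**Remark 2.1.** Condition (L1) covers the setting of Zhu et al. (2025). For finite sums, $\xi$ is bounded, so (L2) or (L3) holds on any tube. The constants $c$ and $L$ may then be measured arbitrarily close to $\mathcal X^*$.

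### 2.2 Convergence Rate in the Squared Distance to Optimal Solution Set

For $t\in[0,1]$, let

$$V(t)\triangleq\frac{\big((1-t)\sigma+tL\big)^2}{m}.$$

**Theorem 2.2.** *For arbitrary stepsizes and tolerances, and every $k\ge1$,*

$$D_{k+1}\le\epsilon_k+\min_{0\le t\le1}\Big(\frac{D_k^2}{1+2ct\alpha_k}+\alpha_k^2V(t)+2ct\alpha_k\tau_k\Big)^{1/2}.\tag{2.1}$$

The parameter $t$ appears only in the analysis. Lowering it weakens the contraction but moves the noise level from $L$ toward $\sigma$. For $0\le\theta<2c$, the best balance is described by

$$\kappa_\theta(t)\triangleq\frac{\gamma+\sqrt{\gamma^2+(2ct-\theta)V(t)}}{2ct-\theta},\qquad\kappa_\theta\triangleq\inf_{\theta/(2c)<t\le1}\kappa_\theta(t).\tag{2.2}$$

Here $\kappa_\theta(t)$ is the positive root of $(2ct-\theta)\kappa^2=2\gamma\kappa+V(t)$.

**Theorem 2.3.** *Let $\alpha_k\equiv\alpha_0$ and $\epsilon_k\equiv\gamma\alpha_0^{3/2}$, and assume (L1). For all $t\in(0,1]$ and $k\ge1$,*

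$$D_k\le(1+2ct\alpha_0)^{-(k-1)/2}D_1+(1+2ct\alpha_0)\,\kappa_0(t)\sqrt{\alpha_0}.$$

**Theorem 2.4.** *Let $\alpha_k=\alpha_0k^{-\beta}$ with $\beta\in(0,1]$, and let $\epsilon_k=\gamma\alpha_k^{3/2}$. Assume one of (L1)–(L3). Put $\theta=0$ if $\beta<1$, and $\theta=1/\alpha_0$ if $\beta=1$.*

*(i) If $\theta<2c$, then $\limsup_kD_k^2/\alpha_k\le\kappa_\theta^2$.*

*(ii) If $\theta=2c$, then $\limsup_kD_k^2/\omega_k\le1$, where*

$$\omega_k\triangleq\begin{cases}\alpha_0^2L^2(\ln k)/(mk)&\text{if }\gamma=0,\\ \gamma^2\alpha_0^3(\ln k)^2/k&\text{if }\gamma>0.\end{cases}$$

*(iii) If $\theta>2c$, then $D_k^2=\mathcal O(k^{-2c\alpha_0})$.*

*(iv) If $\sigma=\gamma=0$ and $\theta\le c$, then $\limsup_kkD_k^2\le L^2/(c^2m)$. Under (L1), this also holds for every constant stepsize.*

**Corollary 2.5.** *If $\gamma=0$, then*

$$\kappa_\theta^2=\begin{cases}\dfrac{2\sigma(L-\sigma)}{cm}+\dfrac{\theta(L-\sigma)^2}{c^2m}&\text{if }2\sigma+\dfrac{\theta(L-\sigma)}c\le L,\\[2ex]\dfrac{L^2}{(2c-\theta)m}&\text{otherwise.}\end{cases}$$

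*For every $\gamma\ge0$, up to absolute constant factors,*

$$\kappa_0^2\asymp\frac{\sigma L}{cm}+\Big(\frac{\gamma L^2}{c^2m}\Big)^{2/3}+\frac{\gamma^2}{c^2}.\tag{2.3}$$

Appendix C contains the proofs.

**Choice of tolerance.** Let $\beta<1$ and $\sigma>0$. By (2.3), inexactness changes the worst-case error by only a constant factor precisely when $\gamma=\mathcal O(\sqrt{c\sigma^3/(Lm)})$. Larger minibatches therefore call for more accurate subproblem solutions.

**Relationship with prior work.** For deterministic PPA, the contraction factor $(1+2c\alpha_k)^{-1}$ is standard (see Liao et al., 2024). The one-step bound at $t=0$ is the stability inequality of Asi & Duchi (2019).

Our proof mixes two affine minorants of the sampled function. This resembles the truncated models of Asi & Duchi (2019) and the analysis of Polyak stepsizes, for which rates of order $1/k$ are familiar (Hazan & Kakade, 2019). Comparison with a proximal point of $\phi$ is a device used by Davis & Drusvyatskiy (2019).

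Exponents arbitrarily close to the one in (iii) can also be extracted from Claim C.1 of Zhu et al. (2025) by the lemma of Chung (1954). In that regime our main contribution is the lower bound.

### 2.3 Convergence Rate in the KKT Residual

The map $I-\operatorname{prox}_\phi$ is nonexpansive and vanishes on $\mathcal X^*$. Hence $\|x-\operatorname{prox}_\phi(x)\|\le\Delta(x)$, which proves the following.

**Corollary 2.6.** *The upper bounds on $D_k$ in Theorems 2.3 and 2.4 also bound $(\mathbb E\|x_k-\operatorname{prox}_\phi(x_k)\|^2)^{1/2}$.*

## 3 Lower Bounds of Convergence Rate

Fix $c,\sigma,L,m$, the stepsizes and the tolerances. Let $\mathcal W_K(R)$ be the supremum of $D_K^2$ over all dimensions, all problems satisfying Assumptions 1–4 with $\mathcal V=\mathbb R^d$, and all runs of Algorithm 1 with $\Delta(x_1)\le R$. As usual in worst-case analysis, the problem may depend on $K$.

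**Theorem 3.1.** *For the stepsizes and tolerances of Theorem 2.4, the following hold.*

*(i) If $\theta<2c$, then $\sup_R\liminf_K\mathcal W_K(R)/\alpha_K=\kappa_\theta^2$.*

*(ii) If $\theta=2c$, then $\sup_R\liminf_K\mathcal W_K(R)/\omega_K=1$.*

*(iii) If $\theta>2c$, then $\mathcal W_K(R)=\Theta(K^{-2c\alpha_0})$ for every $R>0$. In fact, for arbitrary stepsizes,*

$$\mathcal W_K(R)\ge R^2\exp\Big(-2c\sum_{k<K}\alpha_k\Big).\tag{3.1}$$

*(iv) In the setting of Theorem 2.4(iv), $\lim_KK\,\mathcal W_K(R)=L^2/(c^2m)$ for every $R>0$.*

*For the constant stepsizes and tolerances of Theorem 2.3:*

*(v) $\lim_{\alpha_0\downarrow0}\alpha_0^{-1}\sup_R\liminf_K\mathcal W_K(R)=\kappa_0^2$.*

The next result shows that the moment conditions cannot be dropped.

**Proposition 3.2.** *Let $d=m=1$, $\epsilon_k\equiv0$ and $\alpha_k=\alpha_0k^{-\beta}$. In each case below, there is a problem with the stated behavior that satisfies Assumptions 1–4 on every tube of finite radius, as well as Assumptions 1–4 of Zhu et al. (2025).*

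*(i) Given $\beta\in(0,1)$ and $2\le p<p_\beta$: $\mathbb E|\xi|^p<\infty$, but $D_k^2/\alpha_k\to\infty$.*

*(ii) Given $\beta=1$: all polynomial moments of $\xi$ are finite, but $D_k^2\ge k^{-o(1)}$.*

Both results are proved in Appendix D.

**Tightness of derived bounds.** The hard problems in Theorem 3.1 are finite sums with a unique minimizer, a convex regularizer, and convex $L$-Lipschitz losses $f(\cdot;s)$. Adding these assumptions would therefore not improve the bounds.

**Comparison with deterministic PPA.** If $\phi-c\|\cdot\|^2$ is convex, each exact deterministic step contracts the squared distance by $(1+2c\alpha_k)^{-2}$. The example behind (3.1) is deterministic. It shows that, for small steps, quadratic growth gives only half of this exponent over arbitrarily many iterations.

**Almost sure boundedness is not enough.** When $\beta>1/2$, the iterates in Proposition 3.2 are almost surely bounded, by Theorem 2.1 of Zhu et al. (2025). The rate $\mathcal O(\alpha_k)$ still fails. Thus the bounding set in their rate theorem cannot be allowed to depend on the sample path.

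## 4 Conclusion

We have determined the asymptotic worst-case error of isPPA under quadratic growth, including its dependence on the minibatch size, the tolerance and the two noise levels. For finite sums, the upper bounds need growth and variance control only near the solution set. Our hard instances have dimension growing with the horizon, so smaller constants may hold in a fixed dimension. We also leave open the leading constant for $\beta=1$ and $2c\alpha_0<1$, the borderline moment $p=p_\beta$, and the weakest tail condition for $\beta=1$.

## References

- H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.
- D. P. Bertsekas. Incremental proximal methods for large scale convex optimization. *Math. Program.*, 2011.
- T. Cesari and R. Colomboni. Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.
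- K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.*, 1954.
- L. Condat and P. Richtárik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- A. Godichon-Baggioni. $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: locally strongly convex objective. arXiv:1609.05479, 2016.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.
- F.-Y. Liao, L. Ding and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775, 2024.
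- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Patrascu. New nonasymptotic convergence rates of stochastic proximal point algorithm for stochastic convex optimization. *Optimization*, 2021.
- R. Pemantle and J. S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Process. Appl.*, 1999.
- N. Pischke and T. Powell. Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces. arXiv:2605.06129, 2026.
- P. Richtárik, A. Sadiev and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- E. K. Ryu and S. Boyd. Stochastic proximal iteration: a non-asymptotic improvement upon stochastic gradient descent. Manuscript, 2014.
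- F. Schaipp, R. M. Gower and A. Taylor. Step-size stability in stochastic optimization: a theoretical perspective. arXiv:2602.09842, 2026.
- A. B. Taylor, J. M. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.
- K. K. T. Vaidyan, M. P. Friedlander and A. Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489, 2026.
- J. Wang, W. Wang and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. *COLT*, 2017.
- X.-T. Yuan and P. Li. Sharper analysis for minibatch stochastic proximal point methods: stability, smoothness, and deviation. *JMLR*, 2023.
- S. Zhu, C. Bao, D. Sun and Y. Yuan. A tight convergence analysis of inexact stochastic proximal point algorithm for stochastic composite optimization problems. *ICLR*, 2025.

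## A Comparison of Convergence Results

Table 1: Upper bounds on $D_k^2$. Theorem 3.1 matches each entry in the last column.

| Setting | Zhu et al. (2025) | This paper |
|---|---|---|
| $\beta<1$, $\gamma=0$, $L\ge2\sigma>0$ | coefficient of $\alpha_k$ at least $L_F^2/(2c)$ | coefficient $2\sigma(L-\sigma)/(cm)$ |
| $\beta<1$, $\gamma=0$, $L<2\sigma$ | coefficient of $\alpha_k$ at least $L_F^2/(2c)$ | coefficient $L^2/(2cm)$ |
| $0\le\beta<1$, $\sigma=\gamma=0$ | $\mathcal O(k^{-\beta})$ | $(1+o(1))L^2/(c^2mk)$ |
| $\beta=1$, $c\alpha_0>1$ | $\mathcal O(1/k)$ | $(\kappa_\theta^2+o(1))\alpha_0/k$ |
| $\beta=1$, $1/2<c\alpha_0\le1$ | exponent below $2c\alpha_0/(1+c\alpha_0)$ | $(\kappa_\theta^2+o(1))\alpha_0/k$ |
| $\beta=1$, $c\alpha_0=1/2$ | exponent below $2/3$ | $(1+o(1))\omega_k$ |
| $\beta=1$, $c\alpha_0<1/2$ | exponent below $2c\alpha_0/(1+c\alpha_0)$ | exponent $2c\alpha_0$ |

## B Proofs for the Results in Sections 1.3 and 2.1

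Write $J_\alpha\triangleq\operatorname{prox}_{\alpha\bar\varphi}$ for a fresh minibatch. We use three lemmas, which are proved in Appendix B.2.

**Lemma B.1.** *Almost surely, $\xi(s)\in\partial\varphi(\hat x;s)$ for all $\hat x\in\mathcal X^*$, and $\Delta(J_\alpha x)\le\Delta(x)+\alpha\|\bar\xi\|$ for all $x$.*

**Lemma B.2.** *For $x\in\mathcal V$ and $t\in[0,1]$,*

$$\mathbb E\,\Delta(J_\alpha x)^2\le\frac{\Delta(x)^2}{1+2ct\alpha}+\alpha^2V(t).$$

*For $t=0$, this holds for all $x\in\mathbb R^d$.*

**Lemma B.3.** *In the setting of Theorem 2.1, let the tube have radius $\delta<\infty$, and put $u_k\triangleq(\Delta(x_k)-\delta/2)_+$. There are constants $a,C,k_0>0$ and random variables $Y_k$ such that, for $k\ge k_0$,*

$$u_{k+1}\le(u_k+\alpha_kY_k)_+,\qquad|Y_k|\le C+\|\bar\xi_k\|,\qquad\mathbb E_kY_k\le-2a\ \text{ on }\{u_k>0\}.$$

### B.1 Proof of Theorem 2.1

We use a drift argument in the tradition of Hajek (1982) and Pemantle & Rosenthal (1999). Higher moments were used to localize stochastic gradient methods by Godichon-Baggioni (2016).

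We may assume $\delta<\infty$. Constants $C$ may change from line to line but do not depend on the iteration indices. If $\Phi''$ is nondecreasing, Taylor's formula gives

$$\Phi(u+h)\le\Phi(u)+h\Phi'(u)+\tfrac12h^2\Phi''(u+|h|).\tag{B.1}$$

**Proof of assertion (i).** For $\ell>0$, let $\Phi_\ell$ be the $C^2$ function that vanishes on $(-\infty,0]$ and satisfies $\Phi_\ell''(u)=\min\{u_+/\ell,1\}^{p-2}$. Comparing second derivatives shows that

$$\Phi_\ell(u)\le\Phi_{\ell+h}(u+h)\qquad(u\in\mathbb R,\ h\ge0).\tag{B.2}$$

For $0\le y\le u$ we have $\Phi_\ell''(y)\ge(y/u)^{p-2}\Phi_\ell''(u)$. Integration gives

$$u\Phi_\ell''(u)\le(p-1)\Phi_\ell'(u),\qquad u^2\Phi_\ell''(u)\le p(p-1)\Phi_\ell(u).\tag{B.3}$$

Also $\Phi_\ell''(u+h)\le2^{p-2}\big(\Phi_\ell''(u)+(h/\ell)^{p-2}\big)$ for $u,h\ge0$.

Fix $k>k_0$, and put $\ell_j\triangleq\delta/2+a\sum_{i=j}^{k-1}\alpha_i$ for $k_0\le j\le k$. For $j<k$, Lemma B.3 and (B.2) give

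$$\Phi_{\ell_{j+1}}(u_{j+1})\le\Phi_{\ell_j}\big(u_j+\alpha_j(Y_j+a)\big).$$

Apply (B.1). Since $\Phi_\ell'(0)=0$, the drift bound is needed only when $u_j>0$. We obtain

$$\mathbb E_j\Phi_{\ell_{j+1}}(u_{j+1})\le\Phi_{\ell_j}(u_j)-a\alpha_j\Phi_{\ell_j}'(u_j)+C\alpha_j^2\Phi_{\ell_j}''(u_j)+C\alpha_j^p\ell_j^{2-p}.$$

If $u_j\ge C(p-1)\alpha_j/a$, the two middle terms have nonpositive sum by (B.3). Otherwise, the third term is at most a constant multiple of the fourth. Summing over $j$ yields

$$\mathbb E\Phi_{\delta/2}(u_k)\le\ell_{k_0}^{2-p}\,\mathbb Eu_{k_0}^p+C\sum_{j=k_0}^{k-1}\alpha_j^p\ell_j^{2-p}.$$

Here $\mathbb Eu_{k_0}^p<\infty$ by Lemma B.1. If $x_k\notin\mathcal V$, then $u_k>\delta/2$, so (B.3) gives $\Delta(x_k)^2\le4u_k^2\le4p(p-1)\Phi_{\delta/2}(u_k)$. Consequently,

$$\tau_k\le C\sum_{j<k}\alpha_j^p\big(1+(k-j)\alpha_k\big)^{2-p}.$$

The terms with $j\le k/2$ contribute at most $Ck^{-(1-\beta)(p-2)}(1+k^{1-\beta p})\ln k$. The others contribute at most

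$$C\alpha_k^{p-1}\int_0^{k\alpha_k}(1+y)^{2-p}\,dy\le Ck^{-\beta(p-1)}\big(1+k^{(1-\beta)(3-p)}\big)\ln k.$$

In both expressions, the second exponent equals $3-p-2\beta$ after multiplication. This proves (i).

**Proof of assertion (ii).** Let $\lambda\triangleq3/(a\alpha_0)$. Put $\Phi(u)\triangleq e^{\lambda u}-1-\lambda u-\lambda^2u^2/2$ for $u\ge0$, and $\Phi(u)\triangleq0$ otherwise. For $u,h\ge0$,

$$\Phi'(u)=\lambda\Phi(u)+\tfrac12\lambda^3u^2,\qquad\Phi''(u)=\lambda\Phi'(u)+\lambda^3u,\qquad\Phi''(u+h)\le e^{\lambda h}\big(\Phi''(u)+\lambda^3h\big).$$

Lemma B.3, (B.1) and the exponential moments therefore give

$$\mathbb E_j\Phi(u_{j+1})\le\Phi(u_j)-2a\alpha_j\Phi'(u_j)+C\alpha_j^2\big(\Phi'(u_j)+u_j\big)+C\alpha_j^3.$$

Since $\Phi'(u)\ge\lambda^3u^2/2$, Young's inequality gives $C\alpha_j^2u_j\le\frac a2\alpha_j\Phi'(u_j)+C'\alpha_j^3$. For large $j$ we also have $C\alpha_j\le a/2$. Using $\Phi'\ge\lambda\Phi$, we get

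$$\mathbb E\Phi(u_{j+1})\le(1-3/j)\,\mathbb E\Phi(u_j)+Cj^{-3}.$$

These expectations are finite by Lemma B.1, so induction gives $\mathbb E\Phi(u_k)=\mathcal O(k^{-2})$. Finally, $\Delta(x_k)^2\le C\Phi(u_k)$ when $x_k\notin\mathcal V$. ∎

### B.2 Proof of Auxiliary Lemmas

**Proof of Lemma B.1.** The function $h(x;s)\triangleq\varphi(x;s)-\varphi(x^*;s)-\langle\xi(s),x-x^*\rangle$ is nonnegative and has mean zero at every solution. Almost surely it vanishes on a countable dense subset of $\mathcal X^*$, and hence on all of $\mathcal X^*$ by lower semicontinuity. Each $\hat x\in\mathcal X^*$ then minimizes $h(\cdot;s)$, which is the first claim. It follows that $\hat x=J_\alpha(\hat x+\alpha\bar\xi)$. Nonexpansiveness gives the second claim. ∎

**Proof of Lemma B.2.** Let $\hat x$ be the projection of $x$ onto $\mathcal X^*$. If $A$ is an affine minorant of $\bar\varphi$, the optimal value of the proximal subproblem is at least $A(x)-\frac\alpha2\|\nabla A\|^2$. Strong convexity of the subproblem therefore gives

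$$\|J_\alpha x-\hat x\|^2\le\Delta(x)^2-2\alpha\big(A(x)-\bar\varphi(\hat x)\big)+\alpha^2\|\nabla A\|^2.\tag{B.4}$$

By Lemma B.1, $A_0(z)\triangleq\bar\varphi(\hat x)+\langle\bar\xi,z-\hat x\rangle$ is such a minorant. Taking expectations proves the case $t=0$.

For $t>0$, put $y\triangleq\operatorname{prox}_{t\alpha\phi}(x)\in\mathcal V$ and $g\triangleq(x-y)/(t\alpha)\in\partial\phi(y)$. Take $\zeta$ from Assumption 3, and use

$$A(z)\triangleq(1-t)A_0(z)+t\big(\bar\varphi(y)+\langle g+\bar\zeta,z-y\rangle\big).$$

The vector $(1-t)\xi+t\zeta$ has mean zero and $L^2$ norm at most $(1-t)\sigma+tL$. Independence within the minibatch gives

$$\mathbb E\|\nabla A\|^2\le t^2\|g\|^2+V(t),\qquad\mathbb E\big[A(x)-\bar\varphi(\hat x)\big]=t\big(\phi(y)-\phi^*\big)+t^2\alpha\|g\|^2.$$

Substituting into (B.4) and using Assumption 4,

$$\begin{aligned}\mathbb E\,\Delta(J_\alpha x)^2&\le\Delta(x)^2-2t\alpha\big(\phi(y)-\phi^*\big)-\|x-y\|^2+\alpha^2V(t)\\&\le\Delta(x)^2-2ct\alpha\,\Delta(y)^2-\big(\Delta(x)-\Delta(y)\big)^2+\alpha^2V(t).\end{aligned}$$

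The right side is largest when $\Delta(y)=\Delta(x)/(1+2ct\alpha)$, and that value gives the claim. ∎

**Proof of Lemma B.3.** On $\{u_k=0\}$, take $Y_k\triangleq\|\bar\xi_k\|+\epsilon_k/\alpha_k$ and apply Lemma B.1.

Suppose $u_k>0$. Let $x'$ be the point between $x_k$ and its projection onto $\mathcal X^*$ with $\Delta(x')=\delta/2$. Then $\|x_k-x'\|=u_k$. Put $Z\triangleq(\Delta(J_{\alpha_k}x')-\delta/2)/\alpha_k$, using the $k$th minibatch. Nonexpansiveness and Lemma B.1 give

$$u_{k+1}\le(u_k+\alpha_kZ+\epsilon_k)_+,\qquad Z\le\|\bar\xi_k\|.$$

By Jensen's inequality and Lemma B.2 with $t=1$, the mean $\mu\triangleq\mathbb E_kZ$ is at most $-c\delta/2+\mathcal O(\alpha_k)$, with a nonrandom constant. Put $a\triangleq c\delta/10$. Choose $k_0$ so that $\mu\le-4a$ and $\epsilon_k\le a\alpha_k$ for $k\ge k_0$.

Next let $y\triangleq\operatorname{prox}_{\alpha_k\phi}(x')$, and let $\zeta$ be the noise at $(y,(x'-y)/\alpha_k)$ from Assumption 3. Then $y=J_{\alpha_k}(x'+\alpha_k\bar\zeta)$, so $\|J_{\alpha_k}x'-y\|\le\alpha_k\|\bar\zeta\|$. The conditional variance of $Z$ is thus at most $L^2$.

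With $b\triangleq L^2/(4a)$, we have

$$\max\{Z,-4a-b\}\le-4a+\max\{Z-\mu,-b\}\le-4a+(Z-\mu)+\frac{(Z-\mu)^2}{4b}.$$

The right side has conditional mean at most $-3a$. Hence $Y_k\triangleq\max\{Z,-4a-b\}+a$ has all three properties. ∎

### B.3 Proof of Remark 1.1

Only Assumption 3 needs an argument. In Zhu et al. (2025), $f(\cdot;s)$ and $F\triangleq\mathbb Ef$ are finite on $\operatorname{dom}r$. On $U$, the function $f(\cdot;s)$ is Lipschitz with a constant $L_U(s)$ satisfying $\mathbb EL_U^2\le L_F(U)^2$. Put $L=L_F(U)$. Call $(y,g)$ *good* if it has a noise with $\mathbb E\|\zeta\|^2\le L^2$ and $\|\zeta(s)\|\le L_U(s)+L$ almost surely.

Good pairs form a closed set. To see this, let $(y_n,g_n)\to(y,g)$ be good, with noises $\zeta_n$. By weak compactness and Mazur's lemma, suitable convex combinations of the tails of $(\zeta_n)$ converge, in $L^2$ and almost surely, to a mean-zero $\zeta$ obeying the same bounds. For almost every $s$, the sequence $g_n+\zeta_n(s)$ is bounded and has all its cluster points in the closed convex set $\partial\varphi(y;s)$. Hence $g+\zeta(s)$ lies in that set.

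For fixed $y$, goodness is also preserved by convex combinations of subgradients and by adding a normal vector to $\operatorname{dom}r$.

By the theorems of Rademacher and Fubini, at almost every $y\in U$ the function $\phi$ and almost every $f(\cdot;s)$ are differentiable. Dominated convergence then gives $\nabla F(y)=\mathbb E\nabla f(y;s)$. Since $\varphi=\phi+f-F$ on $U$, the pair $(y,\nabla\phi(y))$ is good, with $\zeta=\nabla f(y;\cdot)-\nabla F(y)$. Continuity of $\nabla\phi$ on its domain extends this to every point of $U$ where $\phi$ is differentiable.

Finally, $\operatorname{dom}\phi=\operatorname{dom}r$ has nonempty interior. Each $g\in\partial\phi(y)$ is therefore a normal vector to this domain plus an element of the closed convex hull of limits of gradients at points tending to $y$ (Rockafellar, 1970, Theorems 25.5 and 25.6). Thus $(y,g)$ is good whenever $y\in\mathcal V$. ∎

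## C Proofs for the Results in Section 2.2

### C.1 Proof of Theorem 2.2

Fix $t$. On $\{x_k\in\mathcal V\}$, apply Lemma B.2 conditionally with this $t$. On the complement, apply it with parameter $0$, and use $V(0)\le V(t)$ and $1\le(1+2ct\alpha_k)^{-1}+2ct\alpha_k$. Thus $\mathbb E\,\Delta(J_{\alpha_k}x_k)^2$ is at most the expression in parentheses in (2.1). Since $\Delta(x_{k+1})\le\Delta(J_{\alpha_k}x_k)+\epsilon_k$, Minkowski's inequality completes the proof. ∎

### C.2 Proof of Theorem 2.3

Let $q\triangleq(1+2ct\alpha_0)^{-1}$ and $\epsilon\triangleq\gamma\alpha_0^{3/2}$. The map $D\mapsto\epsilon+\sqrt{qD^2+\alpha_0^2V(t)}$ is increasing and $\sqrt q$-Lipschitz on $[0,\infty)$. If $D_*$ is its fixed point, then (2.1) gives $(D_{k+1}-D_*)_+\le\sqrt q\,(D_k-D_*)_+$.

The fixed-point equation implies $(1-q)D_*^2\le2\epsilon D_*+\alpha_0^2V(t)$. Write $D_*=y\sqrt{\alpha_0}/q$. Since $1-q=2ct\alpha_0q$, we obtain $2cty^2\le2\gamma y+V(t)$. Hence $y\le\kappa_0(t)$, and the theorem follows. ∎

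### C.3 Proof of Theorem 2.4

Under any of (L1)–(L3), we have $\tau_k=\mathcal O(k^{-\beta-\eta})$ for some $\eta>0$. If $\sigma=0$, then $\xi=0$, so Theorem 2.1 applies with arbitrarily large $p$ and $\tau_k=\mathcal O(k^{-2})$. We also use

$$\alpha_k/\alpha_{k+1}=1+(\theta+o(1))\alpha_k.\tag{C.1}$$

**Proof of assertion (i).** Fix $t\le1$ with $a\triangleq2ct-\theta>0$, and fix $\nu\in(0,a)$. Square (2.1) and use

$$(X+\epsilon_k)^2\le(1+\nu\alpha_k)X^2+\Big(1+\frac1{\nu\alpha_k}\Big)\epsilon_k^2.$$

By (C.1), the sequence $y_k\triangleq D_k^2/\alpha_k$ satisfies

$$y_{k+1}\le\big(1-(a-\nu+o(1))\alpha_k\big)y_k+\big(V(t)+\gamma^2/\nu+o(1)\big)\alpha_k.$$

For any $y>(V(t)+\gamma^2/\nu)/(a-\nu)$ and all large $k$, it follows that

$$(y_{k+1}-y)_+\le\big(1-\tfrac12(a-\nu)\alpha_k\big)(y_k-y)_+.$$

Since $\sum_k\alpha_k=\infty$, we get $\limsup_ky_k\le(V(t)+\gamma^2/\nu)/(a-\nu)$. If $\gamma>0$, choose $\nu=\gamma/\kappa_\theta(t)$. If $\gamma=0$, let $\nu\downarrow0$. In both cases the bound becomes $\kappa_\theta(t)^2$. Now take the infimum over $t$.

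**Proof of assertions (ii) and (iii).** Take $t=1$, and put $\Pi_k\triangleq\prod_{j<k}(1+2c\alpha_j)=\Theta(k^{2c\alpha_0})$. Multiply (2.1) by $\sqrt{\Pi_{k+1}}$. Induction, using $\sqrt{(X+Y)^2+b}\le X+\sqrt{Y^2+b}$ for nonnegative arguments, gives

$$\sqrt{\Pi_k}\,D_k\le\sum_{j<k}\sqrt{\Pi_{j+1}}\,\epsilon_j+\Big(D_1^2+\sum_{j<k}\Pi_{j+1}\Big(\frac{\alpha_j^2L^2}m+2c\alpha_j\tau_j\Big)\Big)^{1/2}.$$

If $2c\alpha_0<1$, both series converge, which proves (iii). If $2c\alpha_0=1$, then $\Pi_k=k$, and the right side equals

$$\gamma\alpha_0^{3/2}\big(\ln k+\mathcal O(1)\big)+\Big(\frac{\alpha_0^2L^2}m\ln k+\mathcal O(1)\Big)^{1/2}.$$

This proves (ii).

**Proof of assertion (iv).** For large $k$, the choice $t=1/(ck\alpha_k)$ lies in $(0,1]$ and gives

$$D_{k+1}^2\le\frac k{k+2}D_k^2+\frac{L^2}{c^2mk^2}+\frac{2\tau_k}k.$$

Hence $(k+1)(k+2)D_{k+1}^2\le k(k+1)D_k^2+L^2/(c^2m)+o(1)$. Summation proves the claim. ∎

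### C.4 Proof of Corollary 2.5

If $\gamma=0$, then $\kappa_\theta(t)^2=V(t)/(2ct-\theta)$. Its derivative has the sign of $(L-\sigma)(ct-\theta)-c\sigma$. In the first case of the corollary, the infimum is the value at $t=\sigma/(L-\sigma)+\theta/c$, understood as a limit if $\sigma=\theta=0$. In the second case it is the value at $t=1$. Substitution gives the formula.

For (2.3), put $A_1=\gamma^2/c^2$, $A_2=\sigma^2/(cm)$ and $A_3=L^2/(cm)$. Since $mV(t)\asymp\sigma^2+t^2L^2$,

$$\kappa_0(t)^2\asymp A_1t^{-2}+A_2t^{-1}+A_3t.$$

By $t\le1$ and the arithmetic–geometric mean inequality, the right side is at least each of $A_1$, $\sqrt{A_2A_3}$ and $A_1^{1/3}A_3^{2/3}$. These are the three terms of (2.3). For the reverse inequality, take $t=\min\{1,\max\{\sigma/L,(A_1/A_3)^{1/3}\}\}$, or let $t\downarrow0$ if $\sigma=\gamma=0$. ∎

## D Proofs for the Results in Section 3

The sequence $\mathcal W_k(R)^{1/2}$ satisfies (2.1) with $\tau_k=0$. Appendix C therefore supplies every upper bound in Theorem 3.1, and only the lower bounds remain.

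Maxima of simple functions with fresh orthogonal coordinates go back to Nemirovski & Yudin (1983). Functions of $\ell_1$ type appear as worst cases for proximal methods in Taylor et al. (2017) and Condat & Richtárik (2026).

Our main construction places all the noise in one block of variables. That block contributes negligibly to the distance, but it raises the function value enough to keep a quadratic term inactive. A second block can then remain far from the solution.

**Lemma D.1.** *Let $0<v<L$ and $\eta>0$. There are $M,\bar\alpha>0$, depending only on $c,L,m,v,\eta$, with the following property. Let $\alpha_k=\alpha_0k^{-\beta}$, where either $\beta\in(0,1]$, or $\beta=0$ and $\alpha_0\le\bar\alpha$. For every sufficiently large $k_0$ there is $R<\infty$ for which the following holds.*

*Suppose $K>k_0$, $B$ is an $M$-Lipschitz seminorm on a Hilbert space, and $z_{k_0},\dots,z_K$ have norm at most $M/(2c)$. Put $\tilde z_{k+1}\triangleq\operatorname{prox}_{\alpha_kB}(z_k)$. Suppose that, for $k_0\le k<K$,*

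$$\|z_{k+1}-\tilde z_{k+1}\|\le\epsilon_k,\tag{D.1}$$

$$\frac{B(\tilde z_{k+1})}{\alpha_k}\ge\frac{v(v-2\sigma)}{2m}+\eta,\qquad\frac{c\|\tilde z_{k+1}\|^2-B(\tilde z_{k+1})}{\alpha_k}\le\frac{v(2L-v)}{2m}-\eta.\tag{D.2}$$

*Then $\mathcal W_K(R)\ge\|z_K\|^2$.*

**Lemma D.2.** *Let $\theta<2c$ and $0<\varkappa<\kappa_\theta$, and put $b\triangleq\theta\varkappa^2/2+\gamma\varkappa$. There is $v\in(0,L)$ with*

$$b>\frac{v(v-2\sigma)}{2m},\qquad c\varkappa^2-b<\frac{v(2L-v)}{2m}.\tag{D.3}$$

**Lemma D.3.** *Let $(\pi_k)_{k\ge k_0}$ and $(G_k)_{k\ge k_0}$ be positive and nonincreasing, and put $\Sigma_k\triangleq\sum_{j\ge k}\pi_j\alpha_jG_j$. Suppose that this series and the one below converge. There are a $\sqrt{G_{k_0}}$-Lipschitz seminorm $B$ on a Hilbert space and vectors $z_k$ such that*

$$\operatorname{prox}_{\alpha_kB}(z_k)=\frac{\pi_{k+1}}{\pi_k}z_{k+1},\qquad B(z_k)=\frac{\Sigma_k}{\pi_k},\qquad\|z_k\|^2=\frac1{\pi_k^2}\sum_{j\ge k}\pi_j\alpha_j(\Sigma_j+\Sigma_{j+1}).$$

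These lemmas are proved in Appendix D.3.

### D.1 Proof of Theorem 3.1

**Proof of assertion (i).** We may assume $\kappa_\theta>0$. Fix $\varkappa\in(0,\kappa_\theta)$, and take $v$ from Lemma D.2.

If $\theta=\gamma=0$, use $B=0$ on $\mathbb R$ and $z_k=\varkappa\sqrt{\alpha_K}$ for all $k$. Since $\alpha_K\le\alpha_k$, (D.3) implies (D.2) for a small $\eta$. Lemma D.1 gives $\mathcal W_K(R)\ge\varkappa^2\alpha_K$ for all large $K$.

Otherwise, put $\nu=0$ if $\gamma=0$, and choose $\nu\in(0,\gamma/\varkappa)$ if $\gamma>0$. In the latter case, take $\nu$ so close to $\gamma/\varkappa$ that (D.3) holds with $b_\nu\triangleq(\theta+2\nu)\varkappa^2/2$ in place of $b$. Apply Lemma D.3 with

$$\pi_k\triangleq\exp\Big(-\nu\sum_{j<k}\alpha_j\Big),\qquad G_k\triangleq(\theta+\nu)b_\nu\alpha_k.$$

For $i=1,2$, (C.1) gives $\pi_j^i\alpha_j-\pi_{j+1}^i\alpha_{j+1}\sim(\theta+i\nu)\pi_j^i\alpha_j^2$. Telescoping yields $\sum_{j\ge k}\pi_j^i\alpha_j^2\sim\pi_k^i\alpha_k/(\theta+i\nu)$. Hence

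$$B(z_k)\sim b_\nu\alpha_k,\qquad\|z_k\|^2\sim\varkappa^2\alpha_k,$$

and the same holds with $\tilde z_{k+1}$ in place of $z_k$. Moreover,

$$\|z_{k+1}-\tilde z_{k+1}\|\le\nu\alpha_k\|z_{k+1}\|=\nu\varkappa(1+o(1))\alpha_k^{3/2}.$$

All hypotheses of Lemma D.1 thus hold for small $\eta$ and large $k_0$. We obtain $\liminf_K\mathcal W_K(R)/\alpha_K\ge\varkappa^2$. Now let $\varkappa\uparrow\kappa_\theta$.

**Proof of assertion (ii).** Here $2c\alpha_0=1$. We apply Lemma D.3 with $\pi_kG_k=G\ln k/k$ for a constant $G>0$. Integral comparison gives

$$\Sigma_k=\frac{\alpha_0G}k\Big(\ln k+1+\mathcal O\Big(\frac{\ln k}k\Big)\Big).$$

If $\gamma=0$, take $\pi_k=1$ and $G<L^2/(2m)$. Then $\tilde z_{k+1}=z_{k+1}$, and

$$\|z_k\|^2=\frac{2\alpha_0^2G}k\big(\ln k+2+o(1)\big),\qquad c\|z_k\|^2-B(z_k)=(G+o(1))\alpha_k.$$

Choose $v<L$ with $v(2L-v)/(2m)>G$. Since $B(z_k)/\alpha_k\to\infty$, both parts of (D.2) hold for small $\eta$ and large $k$. Apply Lemma D.1 and let $G\uparrow L^2/(2m)$.

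If $\gamma>0$, take $\pi_k=1/\ln k$ and $G<\gamma^2\alpha_0/2$. Then

$$B(z_k)=\frac{\alpha_0G}k\big(\ln^2k+\ln k+o(1)\big),\qquad\|z_k\|^2=2\alpha_0^2G\ln^2k\sum_{j\ge k}\frac{1+1/\ln j+\mathcal O(1/j)}{j^2}.$$

Thus $\|z_k\|^2\sim2\alpha_0^2G\ln^2k/k$. Bounding $1/\ln j$ by $1/\ln k$ also gives $c\|z_k\|^2-B(z_k)\le o(1/k)$. This last bound persists when $z_k$ is multiplied by a number in $[0,1]$. Since $B(\tilde z_{k+1})/\alpha_k\to\infty$, (D.2) holds with $v=L/2$, small $\eta$ and large $k$. Finally,

$$\|z_{k+1}-\tilde z_{k+1}\|\sim\frac{\|z_k\|}{k\ln k}\sim\alpha_0\sqrt{2G}\,k^{-3/2},$$

so (D.1) holds for large $k$. Apply Lemma D.1 and let $G\uparrow\gamma^2\alpha_0/2$.

**Proof of assertion (iii).** On $(0,\infty)$, let $\mu(dy)\triangleq4c^3R^2e^{-2cy}\,dy$. Put $T_k\triangleq\sum_{j<k}\alpha_j$ and $x_k(y)\triangleq(y-T_k)_+$. Direct integration gives

$$\|x_k\|_{L^2(\mu)}^2=R^2e^{-2cT_k},\qquad\|x_k\|_{L^1(\mu)}=c\|x_k\|_{L^2(\mu)}^2.$$

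On the Euclidean space spanned by $x_1,\dots,x_K$ in $L^2(\mu)$, take $f=0$ and $r(x)=\max\{\|x\|_{L^1(\mu)},c\|x\|_{L^2(\mu)}^2\}$. Assumptions 1–4 hold. By soft thresholding, $x_{k+1}$ is the proximal point of $\alpha_k\|\cdot\|_{L^1(\mu)}$ at $x_k$. The $L^1$ norm is a minorant of $r$ that agrees with it at $x_{k+1}$, so $x_{k+1}=\operatorname{prox}_{\alpha_kr}(x_k)$. This proves (3.1). For $\beta=1$, use $T_K\le\alpha_0(1+\ln K)$.

**Proof of assertion (iv).** Let $e$ be uniform on $\{\pm e_1,\dots,\pm e_N\}\subset\mathbb R^N$, and take

$$f(x;e)=L\langle e,x\rangle,\qquad r(x)=\max\{L\|x\|_\infty,c\|x\|^2\}.$$

Every $\varphi(\cdot;e)$ is minimized at $0$, so the assumptions hold with $\sigma=0$.

Put $n_k\triangleq n_1+m(k-1)$ and $\lambda_k\triangleq m/(c\alpha_kn_{k+1})$. Since $ck\alpha_k\ge1$ for large $k$, we can choose $n_1\ge L^2/(cR)^2$ so large that $\lambda_k\le1$ for all $k$. Consider the event that the coordinates sampled before time $K$ are distinct and exceed $n_1$. Its probability tends to $1$ as $N\to\infty$.

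Let $a_k$ be the average of $e_1,\dots,e_{n_1}$ and all samples drawn before iteration $k$. Put $x_k=-(L/c)a_k$. On the event above,

$$L\|x_k\|_\infty=c\|x_k\|^2=\frac{L^2}{cn_k},\qquad\frac{x_k-x_{k+1}}{\alpha_k}-L\bar e_k=-L\big(\lambda_ka_k+(1-\lambda_k)\bar e_k\big).$$

The last vector is a subgradient of $L\|\cdot\|_\infty$ at $x_{k+1}$, and hence of $r$. So $(x_k)$ is the exact trajectory, and $\mathcal W_K(R)\ge L^2/(c^2n_K)$.

**Proof of assertion (v).** We may assume $\kappa_0>0$. Fix $\varkappa\in(0,\kappa_0)$, and take $v$ from Lemma D.2 with $\theta=0$. On $\mathbb R$, use $B(z)=\gamma\sqrt{\alpha_0}\,|z|$ and $z_k\equiv\varkappa\sqrt{\alpha_0}$. For small $\alpha_0$ we have $\tilde z_{k+1}=\sqrt{\alpha_0}(\varkappa-\gamma\alpha_0)$. Thus (D.1) holds, and (D.3) implies (D.2) with an $\eta$ independent of $\alpha_0$. Lemma D.1 gives $\liminf_K\mathcal W_K(R)\ge\varkappa^2\alpha_0$ for some $R$. Let $\alpha_0\downarrow0$ and then $\varkappa\uparrow\kappa_0$. ∎

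### D.2 Proof of Proposition 3.2

Let $s=(\xi,n)$ have independent entries, with $\xi$ symmetric and square integrable, and $\mathbb P(n=j)=2^{-j-1}$ for $j\ge0$. Take $r=0$, $x_1=0$, and

$$f(x;s)=\xi x+2^{n+1}(|x|-n)_+,\qquad\text{so that}\qquad\phi(x)=\sum_{j\ge0}(|x|-j)_+\ge\frac{x^2}2.$$

On $(-\rho,\rho)$, the convex function $f(\cdot;s)$ is Lipschitz with constant $|\xi|+2^{\rho+1}$. Also $\partial f(0;s)=\xi+\mathbf 1\{n=0\}[-2,2]$. The assumptions of Zhu et al. (2025) follow. Ours follow on tubes of finite radius by Appendix B.3.

The optimality conditions give $|x_{k+1}|\ge|X_k|-Q_k$, where

$$X_k\triangleq\sum_{j\le k}\alpha_j\xi_j,\qquad Q_k\triangleq\sum_{j\le k}\alpha_j2^{n_j+1}$$

are independent. Put $I\triangleq\lceil\log_2(4k)\rceil$ and $h_k\triangleq4I\sum_{j\le k}\alpha_j$. We have $\mathbb P(\max_{j\le k}n_j\ge I)\le1/4$ and $\mathbb E[2^{n+1}\mathbf 1\{n<I\}]=I$. Markov's inequality therefore gives $\mathbb P(Q_k\le h_k)\ge1/2$.

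Lévy's inequality for independent symmetric summands states that $\mathbb P(\max_{j\le k}\alpha_j|\xi_j|>y)\le2\,\mathbb P(|X_k|>y)$. Hence

$$D_{k+1}^2\ge\tfrac14h_k^2\ \mathbb P\Big(\max_{j\le k}\alpha_j|\xi_j|>2h_k\Big).\tag{D.4}$$

**Proof of assertion (i).** Choose $q\in(p,p_\beta)$, and let $\mathbb P(|\xi|>y)=y^{-q}$ for $y\ge1$. The sum $\sum_{j\le k}(\alpha_j/(2h_k))^q$ is at most $1$, so the probability in (D.4) is at least half of it. Since $h_k=\Theta(k^{1-\beta}\ln k)$ and $\sum_{j\le k}\alpha_j^q\ge\max\{\alpha_0^q,k\alpha_k^q\}$,

$$D_{k+1}^2\ge C^{-1}(\ln k)^{2-q}\max\big\{k^{-(1-\beta)(q-2)},\ k^{3-q-2\beta}\big\}.$$

Because $q<p_\beta$, at least one of these exponents exceeds $-\beta$.

**Proof of assertion (ii).** Let $\mathbb P(|\xi|>y)=\exp(-y^{1/3})$. Now $h_k=\Theta(\ln^2k)$. The event $\alpha_1|\xi_1|>2h_k$ alone has probability $\exp(-\mathcal O(\ln^{2/3}k))=k^{-o(1)}$. Apply (D.4). ∎

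### D.3 Proof of Auxiliary Lemmas

**Proof of Lemma D.1.** Replace the Hilbert space by the finite-dimensional span $\mathcal Z$ of the vectors $z_k$ and $\tilde z_{k+1}$. Put

$$\bar v\triangleq\frac v{\sqrt m},\qquad M\triangleq\min\Big\{\frac{L-v}3,\frac{\bar v}2,\frac\eta{8L}\Big\},\qquad H(z)\triangleq c\|z\|^2-c\Big(\|z\|-\frac M{2c}\Big)_+^2.$$

The Huber function $H$ is convex and $M$-Lipschitz.

*Step 1: the problem.* Write $x=(w,z,u)\in\mathbb R^N\times\mathcal Z\times\mathbb R$, and let $e$ be uniform on $\{\pm e_1,\dots,\pm e_N\}$. Take $r(x)\triangleq c\|x\|^2-H(z)$, which is convex. Take $f\triangleq\max\{f_1,f_2,f_3\}$, where

$$\begin{aligned}f_1(x;e)&\triangleq\sigma\langle e,w\rangle,\\f_2(x;e)&\triangleq v\langle e,w\rangle+M\|w\|+B(z)+M|u|,\\f_3(x;e)&\triangleq(L-M)\langle e,w\rangle+H(z).\end{aligned}$$

Each $f(\cdot;e)$ is convex and $L$-Lipschitz, so the subdifferential sum rule gives Assumption 3. All three pieces vanish at $0$. The third gives $\phi(x)\ge c\|x\|^2$, which is Assumption 4 with $\mathcal X^*=\{0\}$. The first gives Assumption 2 with $\xi=(\sigma e,0,0)$.

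We work on the event $\mathcal E$ that all coordinates sampled before time $K$ are distinct. Its probability tends to $1$ as $N\to\infty$. We first compute the trajectory with $f_2$ in place of $f$, when the three blocks evolve separately. We then check that $f_2$ is maximal for every sample at every exact proximal point. Since $f_2\le f$, these points also solve the true subproblems.

*Step 2: the block $w$.* Start from $w_1=0$. The update rescales $w_k-\alpha_kv\bar e_k$ by a nonnegative factor. On $\mathcal E$, the norms $\rho_k\triangleq\|w_k\|$ follow the deterministic recursion

$$\hat\rho_k\triangleq\sqrt{\rho_k^2+\alpha_k^2\bar v^2},\qquad\rho_{k+1}=\frac{\hat\rho_k-\alpha_kM}{1+2c\alpha_k}.$$

Every sample $e$ in the $k$th minibatch satisfies $\langle e,w_{k+1}\rangle=-q_k$, where $q_k\triangleq(\rho_{k+1}/\hat\rho_k)\,\alpha_kv/m$. We have $0\le1-\rho_{k+1}/\hat\rho_k\le M/\bar v+2c\alpha_k$. Once $2c\alpha_kv\le M$, it follows that

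$$0\le\frac{\alpha_kv}m-q_k\le2M\alpha_k\le\frac{\eta\alpha_k}{4L}.\tag{D.5}$$

Next put $\Lambda(a)\triangleq\sqrt{a^2+\bar v^2}-M$ and $a'\triangleq\bar v^2/(2M)-M>0$. The function $\Lambda$ is increasing, $\Lambda(a)-a$ is decreasing, and $2\varepsilon\triangleq\Lambda(a')-a'$ is positive. Write $a_k\triangleq\rho_k/\alpha_k$. Once $2c\alpha_k\Lambda(a')\le\varepsilon$,

$$a_{k+1}\ge\frac{\rho_{k+1}}{\alpha_k}=\frac{\Lambda(a_k)}{1+2c\alpha_k}\ge\min\{a_k,a'\}+\varepsilon.$$

Thus $\rho_{k+1}/\alpha_k\ge a'$ for all large $k$. Since $M^2\le\eta/8$, this gives

$$M\rho_{k+1}\ge\alpha_k\Big(\frac{v^2}{2m}-\frac\eta8\Big).\tag{D.6}$$

The two smallness conditions on $\alpha_k$ define $\bar\alpha$. Take $k_0$ so large that (D.5) and (D.6) hold for $k\ge k_0$.

*Step 3: iterations $k<k_0$.* These steps are exact. Define $z_k$ backward from $z_{k_0}$ by $z_k\triangleq z_{k+1}+\alpha_kg_k$, where $g_k$ is a subgradient of $B+c\|\cdot\|^2-H$ at $z_{k+1}$. The proximal step then maps $z_k$ to $z_{k+1}$, and $\|z_k\|\le(1+2c\alpha_k)\|z_{k+1}\|+\alpha_kM$.

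Hence $\|z_k\|$ and $\rho_k$, for $k\le k_0$, are bounded by a constant $C_0$ that does not depend on $K$, $N$, $B$ or the given vectors. Put $u_{k_0}\triangleq2LC_0/M$ and $u_k\triangleq(1+2c\alpha_k)u_{k+1}+\alpha_kM$ for $k<k_0$. The proximal step maps $u_k$ to $u_{k+1}$.

At the resulting points $x_2,\dots,x_{k_0}$, we have $f_2\ge LC_0\ge\max\{f_1,f_3\}$. Also $\|x_1\|\le R\triangleq C_0+u_1$.

*Step 4: iterations $k_0\le k<K$.* Since $\|\tilde z_{k+1}\|\le\|z_k\|\le M/(2c)$, the nonnegative term $c\|\cdot\|^2-H$ vanishes at $\tilde z_{k+1}$. The exact step therefore maps $z_k$ to $\tilde z_{k+1}$. Let the solver add the vector $(0,z_{k+1}-\tilde z_{k+1},0)$, as (D.1) permits.

At the exact proximal point, (D.2), (D.5) and (D.6) give, for each sample in the minibatch,

$$\begin{aligned}f_2-f_1&\ge M\rho_{k+1}+B(\tilde z_{k+1})-(v-\sigma)q_k\\&\ge\alpha_k\Big(\frac{v^2+v(v-2\sigma)-2v(v-\sigma)}{2m}+\eta-\frac\eta8-\frac\eta4\Big)>0.\end{aligned}$$

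Using also $Mq_k\le\eta\alpha_k/8$,

$$\begin{aligned}f_2-f_3&\ge M\rho_{k+1}+B(\tilde z_{k+1})-c\|\tilde z_{k+1}\|^2+(L-M-v)q_k\\&\ge\alpha_k\Big(\frac{v^2-v(2L-v)+2v(L-v)}{2m}+\eta-\frac\eta8-\frac\eta4-\frac\eta8\Big)>0.\end{aligned}$$

In both displays the fraction with denominator $2m$ is zero. Thus $f_2$ is maximal at every step, and $D_K^2\ge\mathbb P(\mathcal E)\|z_K\|^2$. Letting $N\to\infty$ completes the proof. ∎

**Proof of Lemma D.2.** We have

$$V(t)+2b>2ct\varkappa^2\qquad(0<t\le1).\tag{D.7}$$

For $2ct>\theta$, this follows from $\varkappa<\kappa_\theta(t)$. For $2ct\le\theta$, it follows from $V(t)>0$.

Since $\kappa_\theta>0$, the numbers $\sigma,\theta,\gamma$ are not all zero, so $\sigma^2+2mb>0$. Put $v_0\triangleq\min\{L,\ \sigma+\sqrt{\sigma^2+2mb}\}$. The first inequality of (D.3) holds for every $v\in(0,v_0)$. By continuity, it suffices to prove the second at $v_0$.

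If $v_0=L$, this is (D.7) at $t=1$. Otherwise $\sigma<v_0<L$ and $2mb=v_0(v_0-2\sigma)$. At $t=(v_0-\sigma)/(L-\sigma)$, the left side of (D.7) equals $2tv_0(L-\sigma)/m$. Hence

$$c\varkappa^2<\frac{v_0(L-\sigma)}m=b+\frac{v_0(2L-v_0)}{2m}.\qquad∎$$

**Proof of Lemma D.3.** Work in $L^2(0,G_{k_0})$, and let $B$ be the $L^1$ norm. It is $\sqrt{G_{k_0}}$-Lipschitz by the Cauchy–Schwarz inequality. Let $g_j$ be the indicator of $(0,G_j)$, and define

$$z_k\triangleq\frac1{\pi_k}\sum_{j\ge k}\pi_j\alpha_jg_j.$$

The formulas for $B(z_k)$ and $\|z_k\|^2$ follow from monotone convergence and $\langle g_i,g_j\rangle=G_{\max\{i,j\}}$. The function $z_k-\alpha_kg_k=(\pi_{k+1}/\pi_k)z_{k+1}$ is nonnegative and vanishes outside $(0,G_k)$. Hence $g_k$ is a subgradient of $B$ at this function, which proves the proximal identity. ∎
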